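# The Revelation Principle for Sequential-Move Games: Undecidability

Claude

*Autonomous unpublished manuscript*

## Abstract

Xiong (2024) reduces implementation in obvious dominance and strong-obvious dominance to a condition on primitives, the achievability of a canonical operator. We determine how hard this condition is to check when type spaces may be infinite and the primitives are semialgebraic. First, it is undecidable whether an auction rule is obviously strategyproof. This holds for three additive buyers and two divisible goods, and for two buyers and three goods, even if the rule is continuously differentiable, piecewise polynomial and strictly strategyproof. Second, if utilities may be discontinuous, obvious and strong-obvious strategyproofness are both $\Sigma^0_2$-complete. With continuous utilities and a compact outcome space, the former is $\Sigma^0_1$-complete. Third, consider any solution notion that depends only on the set of possible payoff pairs and is implied by obvious dominance. If it is additive on finite sets, implementability is decidable for every fixed finite set of payoff values. Otherwise, for some such set, implementability is $\Sigma^0_2$-hard, and some implementable social choice function has no Borel mechanism.

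## 1 Introduction

A revelation principle replaces a search over mechanisms with a test on primitives. For strategyproofness, the test can actually be run. If the type spaces, the utilities and the social choice function (SCF) are described by polynomial inequalities, incentive compatibility is a first-order statement about real numbers, and the algorithm of Tarski (1951) decides it.

Obvious dominance (Li, 2017) and strong-obvious dominance (Pycia and Troyan, 2023) call for sequential-move games. Bade and Gonczarowski (2017), Ashlagi and Gonczarowski (2018), Mackenzie (2020) and Pycia and Troyan (2023) narrow down the games that need to be searched. Xiong (2024) removes the search, for finite and infinite type spaces alike. Under regularity conditions, he shows that static incentive compatibility is the right test for *additive* solution concepts. For *monotonic* ones, including the two above, the right test is the *achievability* of a canonical operator. Achievability, however, is defined through two nested iterations of unbounded length. We therefore ask:

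$$\left(\begin{array}{c}\text{can achievability be replaced by a test that can be carried out,}\\ \text{and if not, how simple can an equivalent condition be?}\end{array}\right)\tag{1}$$

The closest earlier work is Golowich and Li (2022). They characterize obvious strategyproofness (OSP) through a greedy procedure, also for infinite type spaces. For finite type spaces, they prove that deciding OSP is about as hard as deciding strategyproofness: both take polynomial time on payoff tables, and both are co-NP-complete on circuits. We show that the two problems come apart on a continuum of types, and we provide three results for semialgebraic primitives.

First, we consider auctions of divisible goods to additive, quasilinear buyers whose values range over a cube. No algorithm decides whether a continuously differentiable, strictly strategyproof rule is OSP, even with three buyers and two goods, or two buyers and three goods (Theorem 1). The problem is equivalent to the halting problem. No computable function of the rule bounds the number of rounds that an OSP rule needs.

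Second, we consider solution notions that depend only on the set of possible payoff pairs and are implied by obvious dominance. Examples are weak dominance, max-min, the Hurwicz criterion and obvious dominance itself. On problems with finitely many payoff values, additivity is exactly the condition under which implementability is decidable. It is also exactly the condition under which Borel mechanisms suffice (Theorem 2). Within this class, we obtain a converse to Xiong's result on additivity.

Third, when utilities may be discontinuous, OSP and strong-obvious strategyproofness (SOSP) are $\Sigma^0_2$-complete, already with two agents (Theorem 3). That is, each can be written as "there is $N$ such that for all $m$ a decidable condition holds," and neither quantifier can be dropped. This answers the second half of (1).

Carroll (2014) proves a limit on revelation principles of a different kind: implementation in undominated strategies may need arbitrarily many strategies. Our proofs borrow several standard devices. We use the undecidability theorems of Berger (1966), Hooper (1966) and Kari (2007), and the counter machines of Minsky (1967). We simulate machines by piecewise affine maps, as in Koiran, Cosnard and Garzon (1994), and we build truthful rules from convex functions, as in Rochet (1987). The non-measurable example rests on Vitali's partition of the circle. Asking whether an iteration stops after uniformly many steps is analogous to the boundedness problem for Datalog, which Gaifman, Mairson, Sagiv and Vardi (1993) proved undecidable.

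Section 2 explains the ideas, and Section 3 sets up the model. Section 4 simplifies games and derives our upper bounds. Section 5 introduces two tools for lower bounds. Sections 6 and 7 apply them to auctions and to non-additive solution notions, and Section 8 concludes. All lemmas are proved in the Appendix.

## 2 Undecidability: a conceptual summary

Let $v_i(\theta_i,\theta_i',\theta_{-i})$ be the payoff of type $\theta_i$ when she acts as $\theta_i'$ and the others act as $\theta_{-i}$. Suppose the state is publicly known to lie in a product set $E$. Draw an arc from $\theta_i\in E_i$ to $\theta_i'\in E_i$ if

$$v_i(\theta_i,\theta_i,y)<v_i(\theta_i,\theta_i',y')\quad\text{for some }y,y'\in E_{-i}.\tag{2}$$

Under obvious dominance, two types joined by an arc cannot yet be separated. The canonical operator $\gamma[E,\theta]$ is the product over $i$ of the connected components of the $\theta_i$, where directions of arcs are ignored. Put

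$$\gamma_{(0)}[\Theta,\theta]=\Theta,\qquad \gamma_{(t+1)}[\Theta,\theta]=\gamma\big[\gamma_{(t)}[\Theta,\theta],\theta\big].$$

Theorem 4 of Xiong (2024) states that $f$ is OSP if and only if $\gamma$ is achievable, meaning that for some $N$ we have $\gamma_{(N)}[\Theta,\theta]=\{\theta\}$ for every $\theta$.

Two unbounded processes occur here. The outer one runs across rounds, as one agent's disclosure deletes arcs of another. The inner one runs within a round, as a component is traced along paths of arbitrary length. In our auctions, the outer process searches for an obstruction to a tiling of the plane, and it finishes exactly when one exists. For continuous utilities and compact outcome spaces, we show that the inner process adds no further difficulty. For discontinuous utilities, the inner process can solve one halting problem in each round.

We measure difficulty in the usual way. A property of a finite input is $\Sigma^0_1$ if it has the form "$\exists N\,D$," and $\Sigma^0_2$ if it has the form "$\exists N\,\forall m\,D$," where $D$ is decidable. Hardness and completeness refer to computable many-one reductions. Halting is $\Sigma^0_1$-complete, and halting on only finitely many inputs is $\Sigma^0_2$-complete (Soare, 1987). If a property is $\Sigma^0_2$-hard, neither it nor its negation can be characterized by finite certificates that an algorithm verifies.

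## 3 Model

The set of agents $\mathcal I$ is finite. The state space is $\Theta=\times_{i\in\mathcal I}\Theta_i$, the outcome space is $\mathcal X$, and type $\theta_i$ has utility $u_i^{\theta_i}:\mathcal X\to\mathbb R$. A *problem* consists of these data and an SCF $f:\Theta\to\mathcal X$. We write

$$v_i(\theta_i,\theta_i',\theta_{-i})=u_i^{\theta_i}[f(\theta_i',\theta_{-i})].$$

A *rectangle* is a product of non-empty sets, one for each agent.

### 3.1 Mechanisms

As in Xiong (2024), a mechanism $G$ is an extensive game form with perfect recall, no chance moves and a finite bound on the length of histories. Action sets and information sets are otherwise arbitrary. A strategy profile $S$ assigns an action to each type at each of her information sets.

Let $E^h$ be the set of states whose play passes through history $h$. We consider only histories with $E^h\ne\varnothing$, and for these $E^h$ is a rectangle. If $i$ moves at $h$, her *belief* $\widehat E^h_{-i}$ is the union of $E^{h'}_{-i}$ over the histories $h'$ in her information set. In particular,

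$$E^h_{-i}\subset\widehat E^h_{-i}.\tag{3}$$

For Borel type spaces, we call $[G,S]$ *Borel* if the actions lie in a standard Borel space and, at each history, the mover's action is a Borel function of her type.

### 3.2 Solution notions

For non-empty $F\subset\Theta_{-i}$, the comparison between acting truthfully and acting as $\theta_i'$ is

$$\Pi_i(\theta_i,\theta_i',F)=\big\{\big(v_i(\theta_i,\theta_i,y),\,v_i(\theta_i,\theta_i',y)\big):y\in F\big\}.$$

A set $D\subset\mathbb R^2$ is *obvious* if $a\ge b'$ for all $(a,b),(a',b')\in D$.

**Definition 1.** A *comparison notion* $\rho$ accepts or rejects each non-empty subset of $\mathbb R^2$, and accepts every obvious one. It is *additive on finite sets* if it accepts $A\cup B$ whenever it accepts the finite sets $A$ and $B$.

Weak dominance accepts $D$ if $a\ge b$ throughout $D$, and max-min accepts $D$ if $\inf a\ge\inf b$. Both are additive on finite sets.

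Obvious dominance accepts only the obvious sets. It is not additive, as $A=\{(1,1)\}$ and $B=\{(0,0)\}$ show. The Hurwicz criterion with weight $\lambda\in(0,1)$ compares $\lambda\min+(1-\lambda)\max$ across the two coordinates of a finite set. It is not additive either, as $A=\{(1,1)\}$ and $B=\{(0,1-\lambda),(1,1-\lambda)\}$ show.

### 3.3 Implementation

**Definition 2.** Suppose $[G,S]$ yields $f(\theta)$ at every state $\theta$. It *implements $f$ under $\rho$* if $\rho$ accepts $\Pi_i(\theta_i,\theta_i',\widehat E^h_{-i})$ whenever $i$ moves at $h$ and $\theta_i,\theta_i'\in E_i^h$ act differently there. It implements $f$ in *strong-obvious dominance* if, in the same situation,

$$v_i(\theta_i,\widetilde\theta_i,y)\ge v_i(\theta_i,\theta_i',y')$$

for all $y,y'\in\widehat E^h_{-i}$ and all $\widetilde\theta_i\in E_i^h$ that act like $\theta_i$ at $h$.

This is the formulation in Section 5.4 of Xiong (2024), apart from his deletion of unreached histories and trivial moves. Implementability under obvious dominance is OSP, and implementability in strong-obvious dominance is SOSP. SOSP implies OSP, which implies strategyproofness.

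### 3.4 Finitely described problems

A problem is *semialgebraic* if $\Theta_i$, $\mathcal X$ and the graphs of $f$ and $u_i$ are given by Boolean combinations of polynomial inequalities with rational coefficients. It is *continuous* if, in addition, $\mathcal X$ is compact and each $u_i$ is jointly continuous in the type and the outcome. The SCF itself need not be continuous.

For a fixed finite $V\subset\mathbb R$, a *$V$-problem* is described in the same way, except that utilities take values in $V$ and are given by their semialgebraic level sets.

By Tarski (1951), first-order sentences about the ordered field of reals are decidable, and sets defined by first-order formulas are semialgebraic.

## 4 Games simplified

An *$N$-round protocol* starts from $E=\Theta$. In each round it specifies a partition of every $E_i$. The agents simultaneously announce their cells, and the product of these cells becomes the new public rectangle $E$. After $N$ rounds, $E$ must be a singleton $\{\theta\}$, and $f(\theta)$ is chosen.

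A protocol is a mechanism in which agent $i$'s belief is always the current $E_{-i}$. We say that $f$ *has an $N$-round protocol* if truthful announcements in some such protocol implement $f$. Write $\theta[\theta_i']$ for $(\theta_i',\theta_{-i})$.

**Lemma 1.** *An SCF is OSP if and only if it has an $N$-round protocol for some $N$. It has an $N$-round protocol if and only if there are equivalence relations $\equiv_0,\dots,\equiv_N$ on $\Theta$ such that, for all $i$, all $t<N$ and all states:*

- *(P1) $\equiv_0$ relates all states, $\equiv_N$ is equality, and $\equiv_{t+1}$ refines $\equiv_t$;*
- *(P2) if $\theta\equiv_t\theta'$, then $\theta\equiv_t\theta[\theta_i']$;*
- *(P3) if $\theta\equiv_t\theta'$ and $\theta\equiv_{t+1}\theta[\theta_i']$, then $\theta'\equiv_{t+1}\theta'[\theta_i]$;*
- *(P4) if $\theta\equiv_t\theta'\equiv_t\theta''$ and $\theta\not\equiv_{t+1}\theta[\theta_i']$, then $v_i(\theta_i,\theta_i,\theta''_{-i})\ge v_i(\theta_i,\theta_i',\theta'_{-i})$.*

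*The same holds for SOSP if, in (P4), we add the hypothesis $\theta\equiv_{t+1}\theta[\theta_i'']$ and change the left side of the inequality to $v_i(\theta_i,\theta_i'',\theta_{-i}'')$.*

The first sentence is the known reduction to public moves cited in the Introduction. The relational form gives our two upper bounds.

**Lemma 2.** *Consider obvious dominance or strong-obvious dominance. An SCF has an $N$-round protocol if and only if its restriction to every finite rectangle has one. For semialgebraic problems, having an $N$-round protocol is therefore a property of the form "$\forall m\,D$" with $D$ decidable, and OSP and SOSP are $\Sigma^0_2$.*

**Lemma 3.** *If a continuous semialgebraic problem is OSP, then for some $N$ there are semialgebraic relations (with real coefficients) satisfying (P1)–(P4). On continuous semialgebraic problems, OSP is therefore $\Sigma^0_1$.*

## 5 New tools

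### 5.1 Self-supporting sets

A *polyhedral relation of dimension $d$* is a set

$$R=\bigcup_{P\in\mathcal P}\big\{w\in([0,1]^d)^3:\ \ell(w)\ge0\ \ \forall\ell\in P\big\},$$

where $\mathcal P$ is a finite family of finite sets of rational affine functions. For $\delta>0$, let $R^\delta$ be the set obtained by changing "$\ge0$" to "$>-\delta$." We call $R$ *unary* if $x'=x''$ for all $(x,x',x'')\in R$.

**Definition 3.** A non-empty $Y\subset[0,1]^d$ is *self-supporting* if for every $x\in Y$ there are $x',x''\in Y$ with $(x,x',x'')\in R$.

**Lemma 4.** *Having no self-supporting set is $\Sigma^0_1$-hard, both for polyhedral relations of dimension 1 and for unary polyhedral relations of dimension 2.*

### 5.2 Networks

**Definition 4.** A *network* consists of two sets $T_1,T_2$ of *positions*, some of which are called *tails*. Each tail $x\in T_i$ has a set of *targets* $\tau(x)\subset T_i\setminus\{x\}$ and a *supporter* $\sigma(x)\in T_{-i}$.

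Given a rectangle $C=C_1\times C_2$ of positions, a tail $x\in C_i$ is *active* if $\sigma(x)\in C_{-i}$ and $|C_{-i}|\ge2$. The *graph of $C$* joins each active tail in $C_i$ to its targets in $C_i$.

For a pair of positions $(x_1,x_2)$, put $C^0=T_1\times T_2$, and let $C_i^{t+1}$ be the component of $x_i$ in the graph of $C^t$. The network *resolves in $N$ steps* if $C^N=\{(x_1,x_2)\}$ for every pair.

Now fix a comparison notion $\rho$ that accepts finite sets $A$ and $B$ but rejects $A\cup B$. Choose a finite set $J$ of labels and surjections $\alpha_A:J\to A$ and $\alpha_B:J\to B$. Let $V$ be the set of all coordinates of points of $A\cup B$, and let $\underline v=\min V$.

Each network induces a problem with $\Theta_i=T_i\times J$, $\mathcal X=\Theta$, and $f$ the identity. Consider a type $(x,j)$, and an outcome in which her own component is $(x',j')$ and her opponent's is $(y,j'')$. If $x$ is not a tail, her utility is $\underline v$. If $x$ is a tail, put

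$$(a,b)=\begin{cases}\alpha_A(j''),&y=\sigma(x),\\ \alpha_B(j''),&y\ne\sigma(x),\end{cases}\qquad\text{and let her utility be}\quad\begin{cases}a,&(x',j')=(x,j),\\ b,&x'\in\tau(x),\\ \underline v,&\text{otherwise.}\end{cases}\tag{4}$$

For obvious dominance and strong-obvious dominance, we use $A=\{(1,1)\}$, $B=\{(0,0)\}$ and $|J|=1$.

We say that a history $h$ *covers* $C$ if $C_i\times J\subset E_i^h$ for both $i$.

**Lemma 5.** *The following hold for $\rho$, and also for strong-obvious dominance.*

*(a) If the network resolves in $N$ steps, then $f$ has an $(N+1)$-round protocol.*

*(b) Suppose $[G,S]$ implements $f$, $h$ covers $C$, and $i$ moves at $h$. If $x,x'\in C_i$ are adjacent in the graph of $C$, then all types in $\{x,x'\}\times J$ take the same action at $h$.*

## 6 Auctions: undecidability

There are $n$ buyers and $d+1$ divisible goods in unit supply, where $(n,d)$ is $(3,1)$ or $(2,2)$. A buyer's type is a point $z\in Q=[0,1]^{d+1}$, and her vector of values is $\mathbf 1+z$. Her utility from a bundle $q$ and a payment $p\in[0,1]$ is $(\mathbf 1+z)\cdot q-p$.

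We call a rule *smooth* if it is feasible, continuously differentiable and piecewise polynomial with rational coefficients, and if truthful reporting is always individually rational and uniquely optimal. Such a rule defines a continuous semialgebraic problem.

### 6.1 The rule induced by a relation

Fix a polyhedral relation $R$ of dimension $d$, and assume it is unary if $n=2$. Write a type as $z=(x,k)$ with $x\in[0,1]^d$, and call $k$ its *level*. Let $z,z',z''$ be the types of buyers $i,i+1,i-1$, counted modulo $n$. Thus $z'=z''$ when $n=2$.

With $[s]=\max\{s,0\}^3$, define

$$\begin{aligned}b(z,z',z'')={}&[2k'-k'']\,[2k''-k']\,[\tfrac12-k']\,[\tfrac12-k'']\\&\times\Big([k-\tfrac12]+[k-2k'-2k'']\sum_{P\in\mathcal P}\prod_{\ell\in P}[\ell(x,x',x'')+k']\Big).\end{aligned}$$

This function is non-negative and $C^2$ on the whole Euclidean space. We say that $(z',z'')$ *sustains* $z$ if $b(z,z',z'')>0$. For types in $Q$, this happens exactly when both of the following hold:

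$$0<k',k''<\tfrac12,\qquad k''<2k',\qquad k'<2k'';\tag{5}$$

$$k>\tfrac12,\quad\text{or}\quad\Big(k>2k'+2k''\ \text{ and }\ (x,x',x'')\in R^{k'}\Big).\tag{6}$$

Let $W(z)=\|\mathbf 1+z\|^2/16$ and $U=W+\varepsilon b$. The rule $f^R$ gives buyer $i$

$$q=\nabla_zU(z,z',z''),\qquad p=(\mathbf 1+z)\cdot q-U(z,z',z'').$$

At $\varepsilon=0$, we have $q\in[\frac18,\frac14]^{d+1}$ and $p\in[\frac18,\frac34]$, and the Hessian of $U$ in $z$ is $I/8$. Bounds on $b$ and its first two derivatives over $Q^3$ can be computed from $R$. We can therefore compute a rational $\varepsilon>0$ for which $q\in[0,\frac13]^{d+1}$, $p\in[0,1]$, and $U$ is strictly convex in $z$ on $Q$.

Against $y=(z',z'')$, a type $z$ who reports $\widehat z$ obtains

$$v_i(z,\widehat z,y)=U(\widehat z,y)+\nabla_zU(\widehat z,y)\cdot(z-\widehat z).\tag{7}$$

This equals $U(z,y)>0$ if $\widehat z=z$, and it is strictly smaller otherwise. Hence $f^R$ is smooth.

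**Proposition 1.** *The rule $f^R$ is OSP if and only if $R$ has no self-supporting set.*

### 6.2 Proof of Proposition 1

Put $Z_0=Q$, and let $Z_{t+1}$ be the set of types sustained by some pair of types in $Z_t$.

**Lemma 6.** *If $R$ has no self-supporting set, then $Z_N=\varnothing$ for some $N$.*

**Proof of Proposition 1:** First, suppose $Y$ is self-supporting. The set

$$Z=\big([0,1]^d\times(\tfrac12,1]\big)\cup\big(Y\times(0,1]\big)$$

is connected. Every $z=(x,k)\in Z$ is sustained by a profile $y_1$ of opponents' types in $Z$:

- If $k>\frac12$, take $z'=z''\in Y\times\{\frac14\}$.
- Otherwise $x\in Y$. Take $x',x''$ from Definition 3, with $k'=k''=k/5$. When $n=2$, this gives $z'=z''$ because $R$ is unary.

On the other hand, a profile $y_0$ of opponents at level 1 sustains nothing.

Suppose $[G,S]$ implements $f^R$ in obvious dominance. Let $h$ be a history with $Z^n\subset E^h$, and let $i$ move there. For $z\in Z$, we have $v_i(z,z,y_0)=W(z)<v_i(z,z,y_1)$. By continuity,

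$$v_i(z,z,y_0)<v_i(z,\widehat z,y_1)\quad\text{for all }\widehat z\in Z\text{ close to }z.$$

By (3), all such $\widehat z$ must act like $z$ at $h$. The action is thus locally constant on the connected set $Z$, and hence constant. By induction, all states in $Z^n$ have the same play. But $f^R$ is not constant on $Z^n$, because $\nabla_zU$ is injective in $z$. This is a contradiction.

Second, suppose no self-supporting set exists. Given a rectangle $E$, call $z\in E_i$ *idle* if no profile in $E_{-i}$ sustains it. In each round, buyer $i$ announces her type if it is idle or if $E_{-i}$ is a singleton. Otherwise she announces only that she is not idle.

We check obvious dominance. If $E_{-i}$ is a singleton or $z$ is idle, the truthful payoff of $z$ is constant on $E_{-i}$. By strategyproofness, no deviation ever yields more than this constant.

It remains to consider a non-idle $z$ who acts as an idle $\widehat z$. For $y\in E_{-i}$, the non-negative function $b$ vanishes at $(\widehat z,y)$, so its gradient vanishes there as well. By (7) and the convexity of $W$, the deviation yields at most $W(z)$. Truthful play yields at least $W(z)$.

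We now bound the number of rounds. If no $E_i$ is a singleton after $t$ rounds, then $E_i\subset Z_t$ for every $i$, by induction on $t$. By Lemma 6, the type of some buyer $j$ is known after $N$ rounds. If $n=2$, the other buyer announces her type in the next round.

If $n=3$, let $k_0$ be the level of $j$'s type. After round $N+1$, consider a buyer whose type is still unknown. Each of her remaining types is sustained by a pair that includes $j$'s type. By (6), its level exceeds $\frac12$ or exceeds $2k_0$. By (5), it cannot form a sustaining pair with $j$'s type. Hence, if two buyers are still unknown, all their types are idle. If only one is unknown, she faces a singleton. In both cases, the state is known after round $N+2$. $\blacksquare$

### 6.3 Obvious dominance

**Theorem 1.** *Consider three buyers and two goods, or two buyers and three goods. Deciding whether a smooth rule is OSP is $\Sigma^0_1$-complete, and in particular undecidable. Moreover, there is no computable function $N(\cdot)$ such that every smooth OSP rule $f$ has an $N(f)$-round protocol.*

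**Proof of Theorem 1:** Hardness follows from Lemma 4 and Proposition 1, and membership follows from Lemma 3. If $N(\cdot)$ existed, Lemma 2 would make failure of OSP a $\Sigma^0_1$ property of smooth rules. Then OSP would be decidable. $\blacksquare$

## 7 Non-additive solution notions: undecidability and measurability

**Theorem 2.** *Let $\rho$ be a comparison notion.*

*(a) Suppose $\rho$ is additive on finite sets. For every finite $V$, a $V$-problem is implementable if and only if the direct mechanism implements it. In particular, implementability of $V$-problems is decidable, and Borel mechanisms suffice.*

*(b) Suppose $\rho$ is not additive on finite sets. Then there is a finite $V$ such that:*

1. *implementability of two-agent $V$-problems is $\Sigma^0_2$-hard, even if the type spaces are bounded subsets of $\mathbb R^3$ and all defining inequalities are linear;*
2. *some two-agent $V$-problem has a four-round protocol, but is implemented by no Borel $[G,S]$ and by no simultaneous-move game.*

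*Both conclusions of (b) hold with $V=\{0,1\}$ for obvious dominance and for strong-obvious dominance.*

Part (a) is essentially Proposition 1 of Xiong (2024) combined with Tarski's theorem. Our contribution is part (b), which does not assume monotonicity.

### 7.1 The network induced by a machine

Consider a three-counter machine that starts at instruction $q_0$ with counters $(k,0,0)$ and halts at instruction $q_*$, which it reaches only with empty counters. Every other instruction either increments a counter, or tests a counter for zero and decrements it if it is positive.

From any Turing machine, one can compute such a machine that halts on the same inputs $k\ge0$. Indeed, two counters suffice when the input is given as $2^k$ (Minsky, 1967), and a third counter allows $2^k$ to be computed from $k$.

We encode a counter value $a$ as $2^{-a}$. A *configuration* is a pair $(q,\xi)$, where $q$ is an instruction and $\xi\in(0,1]^3$. One step of the machine extends to a partial map $g$ on configurations:

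- An increment halves the relevant coordinate.
- A test takes the zero branch if the coordinate is 1. It doubles the coordinate and takes the other branch if the coordinate is at most $\frac12$.
- In all other cases, including $q=q_*$, the map is undefined.

Put $\mathrm{start}(r)=(q_0,r,1,1)$ and $\mathrm{end}=(q_*,1,1,1)$. Let $H$ be the set of configurations whose orbit reaches $\mathrm{end}$, including $\mathrm{end}$ itself. Since $g$ is a function and is undefined at $\mathrm{end}$, the set $H$ is the component of $\mathrm{end}$ under the undirected edges $\{z,g(z)\}$. Since $g$ changes coordinates only by factors of 2,

$$\mathrm{start}(r)\in H\iff r=2^{-k}\text{ for an input }k\text{ on which the machine halts.}\tag{8}$$

Let $T_1$ consist of the configurations, a position $o$, and positions $c_r$ for $r\in(0,1]$. Let $T_2$ consist of positions $o'$ and $e$, and positions $d_r,d_r'$ for $r\in(0,1]$. The tails are as follows.

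| agent | tail | targets | supporter |
|---|---|---|---|
| 1 | a configuration $z$ with $g(z)$ defined and $g(z)\neq z$ | $g(z)$ | $e$ |
| 1 | $c_r$ with $r\le\frac12$ | $o,\ \mathrm{start}(r)$ | $d_{2r}$ |
| 2 | $d_r$ | $d_r'$ | $c_r$ |
| 2 | $d_r'$ | $o'$ | $\mathrm{end}$ |
| 2 | $e$ | $o'$ | $o$ |

The positions $c_r$ and $d_r$ form a clock that detaches the inputs from $o$ one after another. The network keeps from resolving only while some halting input still connects $o$ to $\mathrm{end}$.

**Lemma 7.** *If the machine halts on only finitely many inputs, the network resolves in $N$ steps for some $N$.*

### 7.2 Proof of Theorem 2

**Part (a).** Suppose $[G,S]$ implements $f$, and fix $\theta_i\neq\theta_i'$. For $y\in\Theta_{-i}$, compare the plays at $(\theta_i,y)$ and $(\theta_i',y)$. If they coincide, $\Pi_i(\theta_i,\theta_i',\{y\})$ is obvious. Otherwise they part at a history $h$ of agent $i$ with $y\in\widehat E^h_{-i}$, and $\Pi_i(\theta_i,\theta_i',\widehat E^h_{-i})$ is accepted.

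Thus $\Pi_i(\theta_i,\theta_i',\Theta_{-i})$ is a union of accepted subsets of the finite set $V^2$. It is therefore accepted, so the direct mechanism, which is Borel, implements $f$. Since $\rho$ accepts a fixed finite list of subsets of $V^2$, this condition is a first-order sentence and is decidable.

**Part (b1).** Take the problem induced by the network of Section 7.1. Each type space is a finite disjoint union of points, intervals and cubes, which we place side by side in a bounded subset of $\mathbb R^3$. The level sets of (4) are then defined by linear inequalities computable from the machine. We show that $f$ is implementable if and only if the machine halts on only finitely many inputs, which is a $\Sigma^0_2$-complete property.

The "if" direction follows from Lemmas 5(a) and 7. For the converse, suppose the machine halts on infinitely many inputs. Define $K^t=K_1^t\times K_2^t$ by

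$$\begin{aligned}K_1^t&=\{o\}\cup H\cup\{c_r:r\le2^{-t}\},\\ K_2^t&=\{o',e\}\cup\{d_r':r\le1\}\cup\{d_r:r\le2^{-t}\}.\end{aligned}$$

Consider the graph of $K^t$. All tails in $K_2^t$ are active, so $K_2^t$ is connected. The set $H$ is connected because $e\in K_2^t$. Every $c_r$ with $r\le2^{-t-1}$ is active, and hence adjacent to $o$. By (8), one of these $c_r$ is also adjacent to a point of $H$. So $K_1^{t+1}$ lies in a single component.

Suppose $[G,S]$ implements $f$. A history that covers $K^t$ is not terminal, because $f$ is injective. By Lemma 5(b), it has a successor that covers $K^{t+1}$. The initial history covers $K^0$, so the play at positions $(o,o')$ never ends. This is a contradiction.

**Part (b2).** Let $T_1=T_2=[0,1)$, with addition modulo 1, and let $\omega=\sqrt2-1$. Every position $x$ is a tail with the single target $x+\omega$. Its supporter is $x$ if it belongs to agent 1, and $x+\frac12$ if it belongs to agent 2. Since $\omega$ is algebraic, the induced problem is a $V$-problem.

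Initially all tails are active, so $C_i^1=x_i+\mathbb Z\omega$. In $C^1$, agent 1 has an active tail only if $C_1^1=C_2^1$, and agent 2 has one only if $C_1^1=C_2^1+\frac12$. Both cannot hold, because $\omega$ is irrational. Hence one of $C_1^2,C_2^2$ is a singleton, and the network resolves in three steps. Lemma 5(a) gives a four-round protocol.

Suppose a Borel $[G,S]$ implements $f$. Let $h$ cover a rectangle $C$ whose two sides have full Lebesgue measure. Then $h$ is not terminal. Let $i$ move there.

For almost every $x$, the positions $x$ and $x+\omega$ lie in $C_i$ and $\sigma(x)$ lies in $C_{-i}$. By Lemma 5(b), for almost every $x$, the action at $h$ does not depend on the label and is the same at $x$ and $x+\omega$. An irrational rotation is ergodic, so a Borel map into a standard Borel space that is invariant almost everywhere is constant almost everywhere. Hence some successor of $h$ again covers a rectangle of full measure. Starting from the initial history, we conclude that play never ends at almost every state, a contradiction.

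Finally, in a simultaneous-move game each agent moves once. By Lemma 5(b), the agent who moves at the initial history pools distinct types. Such a game cannot implement the injective $f$. $\blacksquare$

### 7.3 Obvious dominance and strong-obvious dominance

**Theorem 3.** *On semialgebraic problems, OSP and SOSP are both $\Sigma^0_2$-complete, already with two agents and utilities in $\{0,1\}$. On continuous semialgebraic problems, OSP is $\Sigma^0_1$-complete.*

**Proof of Theorem 3:** The first statement combines Lemma 2 with Theorem 2(b). The second combines Lemma 3 with Theorem 1. $\blacksquare$

By Theorems 4 and 5 of Xiong (2024), the same statements hold for the achievability of his canonical operators.

Our lower bounds do not depend on the uniform bound on the length of histories. In every negative instance above, the incentive constraints force some state to have an infinite play. The hardness results and the non-Borel example thus remain valid if we require only that each state have a finite play, as in Golowich and Li (2022).

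## 8 Conclusion

On semialgebraic type spaces, no decidable test can replace achievability, even for smooth auctions. Among comparison notions with finitely many payoff values, a decidable test exists exactly in the additive case. We leave open the decidability of OSP for auctions with one good, and with two buyers and two goods. We also leave open the exact complexity of SOSP for continuous problems.

## Appendix A: Proofs

### A.1 Proof of Lemma 1

A protocol is a mechanism. Conversely, suppose $[G,S]$ implements $f$ with histories of length at most $K$. Treat each move as a round in which the mover publicly announces the set of her types that take her action. By (3), beliefs can only shrink, which preserves both kinds of dominance.

At a terminal history $f$ is constant, so the agents may then announce their types without violating any inequality. After adding trivial rounds, we have a $(K+1)$-round protocol.

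Given a protocol, let $\theta\equiv_t\theta'$ mean that the two states lead to the same rectangle after $t$ rounds. Then (P1)–(P3) hold, and (P4) is the incentive constraint.

Conversely, suppose the relations are given. By (P2), each class $E$ of $\equiv_t$ is a rectangle. By (P3), for $x,x'\in E_i$, whether $(x,y)\equiv_{t+1}(x',y)$ does not depend on $y\in E_{-i}$. This defines a partition of each $E_i$. The classes of $\equiv_{t+1}$ within $E$ are rectangles, so they are the products of the cells. These partitions form a protocol by (P1), and it satisfies the incentive constraints by (P4). $\blacksquare$

### A.2 Proof of Lemma 2

Relations satisfying (P1)–(P4) still satisfy them when restricted to a rectangle. For the converse, introduce a propositional variable for each statement "$\theta\equiv_t\theta'$." Each instance of (P1)–(P4), or of the axioms of an equivalence relation, involves finitely many states. Any finite set of instances therefore concerns a finite rectangle, and it is satisfiable by assumption. By the compactness theorem for propositional logic, all instances can be satisfied at once.

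Let $D(N,m)$ say that the restriction of $f$ to every rectangle with at most $m$ types per agent has an $N$-round protocol. A rectangle of given size has finitely many candidate protocols, and each imposes finitely many payoff inequalities. Thus $D(N,m)$ is a first-order sentence computable from the problem, $N$ and $m$, and it is decidable. By Lemma 1, implementability is equivalent to $\exists N\,\forall m\,D(N,m)$. $\blacksquare$

### A.3 Proof of Lemma 3

We use a consequence of Hardt's triviality theorem (Bochnak, Coste and Roy, 1998, Sections 2.4 and 9.3). If $\{(\theta,x):x\in O(\theta)\}$ is semialgebraic, then the number of connected components of $O(\theta)$ is bounded uniformly in $\theta$. Moreover, the relation "$x$ and $x'$ lie in the same connected component of $O(\theta)$" is semialgebraic in $(\theta,x,x')$.

Let $f$ be OSP, and hence strategyproof. Define $\theta\equiv_t\theta'$ by $\theta'\in\gamma_{(t)}[\Theta,\theta]$. By Theorem 4 of Xiong (2024), $\equiv_N$ is equality for some $N$. The remaining requirements in (P1)–(P4) follow from the definition of $\gamma$. We show by induction that each $\equiv_t$ is semialgebraic. This is clear for $t=0$.

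Let $E=\gamma_{(t)}[\Theta,\theta]$ and fix $i$. Let $O(\theta)$ be the set of $x\in E_i$ for which $v_i(x,x,\cdot)$ is not constant on $E_{-i}$. By the induction hypothesis, these sets and the arcs (2) form semialgebraic families. We make two observations.

First, every arc starts in $O(\theta)$. Indeed, an arc from $x$ to $x'$ and strategyproofness give

$$v_i(x,x,y)<v_i(x,x',y')\le v_i(x,x,y').$$

Second, each $x\in O(\theta)$ has arcs to all nearby points of $E_i$. To see this, choose $y,y'\in E_{-i}$ with $v_i(x,x,y)<v_i(x,x,y')$, and put $\eta=\max_{\mathcal X}|u_i^x-u_i^{x'}|$. Strategyproofness gives

$$v_i(x,x',y')\ge v_i(x',x',y')-\eta\ge v_i(x',x,y')-\eta\ge v_i(x,x,y')-2\eta.$$

By continuity and compactness, $\eta\to0$ as $x'\to x$, which proves the claim.

By the second observation, each topological component of $O(\theta)$ lies in one component of the graph. We may therefore join any two points of the same topological component by an edge without changing the components of the graph. The enlarged edge relation is semialgebraic in $(\theta,x,x')$.

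Let $m$ bound the number of topological components. A shortest path in the enlarged graph has at most two vertices in each of them. By the first observation, it has no two consecutive vertices outside $O(\theta)$. It thus has at most $4m+1$ vertices. Connectivity is therefore first-order definable, and $\equiv_{t+1}$ is semialgebraic.

Finally, enumerate all $N$ and all tuples of $N+1$ quantifier-free formulas with undetermined coefficients. For each, decide by Tarski's algorithm whether some real coefficients make the formulas define equivalence relations satisfying (P1)–(P4). By the above and Lemma 1, this search succeeds if and only if $f$ is OSP. $\blacksquare$

### A.4 Proof of Lemma 4

**Dimension 1.** A Wang tile set is a finite set of tiles with rules saying which tile may be placed to the right of, or above, which other. By Berger (1966), it is $\Sigma^0_1$-hard to decide that such a set does not tile the plane. By compactness, it tiles the plane if and only if it tiles a quadrant.

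Number the tiles $1,\dots,M-1$, and put $\beta=2M^2$. Encode a sequence of tiles $r=(r_1,r_2,\dots)$ as $\langle r\rangle=\sum_jr_j\beta^{-j}$. Distinct sequences of digits in $\{0,\dots,M^2-1\}$ represent distinct numbers in $[0,1]$ in base $\beta$. Hence $\langle r\rangle+M\langle r'\rangle$ determines both $r$ and $r'$.

Choose rational affine injections $\iota_s:[0,1]\to[0,1]$ with disjoint images, where $s$ ranges over the tiles and three further symbols: row, next and pair. Let $R$ consist of all triples of the following forms whose arguments lie in $[0,1]$:

$$\begin{array}{ll}
\big(\iota_{\rm row}(x),\ \iota_a(x),\ \iota_{\rm next}(x)\big),&a\text{ any tile};\\[2pt]
\big(\iota_{\rm next}(x),\ \iota_{\rm pair}(x+My),\ \iota_{\rm row}(y)\big);&\\[2pt]
\big(\iota_a(x),\ \iota_{a'}(\beta x-a),\ \iota_{\rm row}(y)\big),&a'\text{ allowed to the right of }a;\\[2pt]
\big(\iota_{\rm pair}(x),\ \iota_{\rm pair}(\beta x-a-Ma'),\ \iota_{\rm row}(y)\big),&a'\text{ allowed above }a.
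\end{array}$$

This is a polyhedral relation computable from the tile set.

Suppose $Y$ is self-supporting. If $\iota_a(x)\in Y$, iterating the third line shows that $x=\langle r\rangle$ for a horizontally valid row $r$. If $\iota_{\rm pair}(x)\in Y$, iterating the fourth line shows that $x=\langle s\rangle+M\langle s'\rangle$, where each $s_j'$ is allowed above $s_j$.

Every triple contains a row point, so $Y$ contains some $\iota_{\rm row}(x)$. By the first line, $x=\langle r\rangle$ for a valid row $r$. By the first two lines, $Y$ contains $\iota_{\rm row}(y)$ and $\iota_{\rm pair}(x+My)$ for some $y$. Then $y=\langle r'\rangle$ for a valid row $r'$. By uniqueness of expansions, $r'$ fits above $r$. Repeating this argument tiles a quadrant.

Conversely, suppose rows $r^1,r^2,\dots$ tile a quadrant. For every $t$, include in $Y$:

- the points $\iota_{\rm row}(\langle r^t\rangle)$ and $\iota_{\rm next}(\langle r^t\rangle)$;
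- the points $\iota_{s_1}(\langle s\rangle)$ and $\iota_{\rm pair}(\langle s\rangle+M\langle s'\rangle)$, whenever $s$ and $s'$ arise from $r^t$ and $r^{t+1}$ by deleting the same number (possibly zero) of initial tiles.

This set is self-supporting.

**Unary relations of dimension 2.** Let $g$ be given by rational affine maps on finitely many disjoint closed unit squares with integer corners. A point is *immortal* if all its forward iterates are defined. Deciding that no immortal point exists is $\Sigma^0_1$-hard (Kari, 2007, by reduction from Hooper, 1966; see also Aubrun and Kari, 2013, Section 4).

Rescale so that the domain and the image of $g$ lie in $[0,1]^2$, and put $R=\{(g(x),x,x):x\in\operatorname{dom}g\}$. The accumulation points of an immortal orbit form a self-supporting set, because $R$ is compact. Conversely, a self-supporting set yields orbits of every finite length. The sets of points with at least $t$ defined iterates are then non-empty, compact and nested, so an immortal point exists. $\blacksquare$

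### A.5 Proof of Lemma 5

**(a)** In each of the first $N$ rounds, each agent announces the component of her position. In the last round, she announces her label.

Suppose $(x,j)$ and $(x',j')$ are separated when the rectangle of positions is $C$. If $x$ is not a tail, or if $x'\notin\tau(x)$, the deviation yields the lowest payoff $\underline v$. The comparison is then obvious, and the strong-obvious inequality holds as well. This case includes the last round.

If $x'\in\tau(x)$, then $x$ is not active. Either $\sigma(x)\notin C_{-i}$ and the comparison is $B$, or $C_{-i}=\{\sigma(x)\}$ and the comparison is $A$. Both are accepted.

For strong-obvious dominance, the deviation yields 0 in the former case. In the latter case, agent $i$ has no active tail, so $x$ forms a cell by itself. Announcing that cell guarantees the highest payoff, 1.

**(b)** Without loss of generality, $x$ is active and $x'\in\tau(x)$. Fix any labels $j,j'$. By (4), the set $\Pi_i((x,j),(x',j'),\widehat E^h_{-i})$ is contained in $A\cup B$. By (3), the belief contains $\{\sigma(x)\}\times J$ and also $\{y\}\times J$ for some $y\ne\sigma(x)$. The set therefore equals $A\cup B$, which is rejected. So $(x,j)$ and $(x',j')$ act alike for all $j,j'$.

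Strong-obvious dominance implies obvious dominance, so the conclusion holds for it too. $\blacksquare$

### A.6 Proof of Lemma 6

Put $Y_0=[0,1]^d$, and let $Y_{s+1}$ be the set of $x$ with $(x,x',x'')\in R$ for some $x',x''\in Y_s$. These sets are compact and decreasing. If all were non-empty, their intersection would be self-supporting by compactness. So $Y_s=\varnothing$ for some $s$.

Equivalently, the complete binary tree of depth $s$ has no labeling by points of $[0,1]^d$ in which each internal node and its two children form a triple in $R$. The same is true of $R^\delta$ for some $\delta>0$. Otherwise, as $\delta\to0$, a subsequence of such labelings would converge while using a fixed $P\in\mathcal P$ at each node, and the limit would be a labeling for $R$.

Choose $m\ge1$ with $2^{-m}\le\delta$, and suppose $Z_{m+s}\ne\varnothing$. Then a binary tree of depth $m+s$ can be labeled by types so that each internal node is sustained by its children.

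By (5), every node other than the root has level below $\frac12$. Every internal node other than the root therefore satisfies the second alternative in (6). By induction, a node at depth $j\ge1$ has level below $2^{-j}$. The $x$-coordinates of a subtree rooted at depth $m$ thus form a labeling of depth $s$ for $R^\delta$, a contradiction. $\blacksquare$

### A.7 Proof of Lemma 7

Fix a pair of positions and its decreasing sequence $C^t$. If one side of $C^t$ is a singleton, the other agent has no active tail, so $C^{t+1}$ is a singleton. Note that $c_r$, $d_r$ and $e$ are not targets of any tail.

**Step 1: if $o\notin C_1^t$, then $C^{t+3}$ is a singleton.** We may assume $|C_1^t|\ge2$. In the step at which $o$ was dropped, each $c_r$ was either isolated or adjacent to $o$. Hence $C_1^t$ contains only configurations.

Since $o\notin C_1^t$, the position $e$ is absent or isolated in the graph of $C^t$. So $C_2^{t+1}$ equals $\{e\}$ or omits $e$. In both cases no configuration is active in $C^{t+1}$, and $C_1^{t+2}$ is a singleton.

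**Step 2: if $\mathrm{end}\notin C_1^t$, then $C^{t+5}$ is a singleton.** From step $t$ on, no $d_r'$ is active. Hence $C_2^{t+1}\subset\{o',e\}$, or $C_2^{t+1}\subset\{d_r,d_r'\}$ for a single $r$.

In the first case, no $c_r$ is active in $C^{t+1}$. So $C_1^{t+2}$ either equals $\{o\}$, which is a singleton, or omits $o$, in which case Step 1 applies.

In the second case, $c_{r/2}$ is the only tail of agent 1 that can be active in $C^{t+1}$. So $C_1^{t+2}$ is a singleton or is contained in $\{o,c_{r/2},\mathrm{start}(r/2)\}$. Either way, $d_r$ is not active in $C^{t+2}$, and $C_2^{t+3}$ is a singleton.

**Step 3: the clock.** Suppose $t\ge2$, $c_r\in C_1^t$ and $|C_1^t|\ge2$. Then $c_r$ was active in $C^{t-1}$, so $d_{2r}\in C_2^{t-1}$ and $|C_2^{t-1}|\ge2$. In turn, $d_{2r}$ was active in $C^{t-2}$, so $c_{2r}\in C_1^{t-2}$ and $|C_1^{t-2}|\ge2$. By induction,

$$c_r\in C_1^{2m}\text{ and }|C_1^{2m}|\ge2\ \Longrightarrow\ r\le2^{-m}.\tag{9}$$

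Choose $m\ge1$ larger than every input on which the machine halts. Suppose $C_1^{2m}$ contains both $o$ and $\mathrm{end}$. As a component of the graph of $C^{2m-1}$, it contains a simple path between them.

This path begins with $o,c_r,\mathrm{start}(r)$ for some $r$. It visits no other $c_{r'}$, since it would then have to return to $o$. Hence $\mathrm{start}(r)\in H$, while $r\le2^{-m}$ by (9). This contradicts (8).

So Step 1 or Step 2 applies at $t=2m$. Since $m$ does not depend on the pair of positions, the network resolves in $2m+5$ steps. $\blacksquare$
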